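# Equilibrium Imitation in Mean-field Games with Common Noise: Optimal Rates and the Need for a Public Coin

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning in Mean Field Games (MFGs) seeks an approximate Nash equilibrium of an unknown game from observations of populations that play one. Under common noise, known exploitability bounds either lose a factor exponential in the horizon $H$ or assume that an adversarial divergence is already small. We determine how many demonstrations are needed. For finite classes $\mathcal R$ of rewards and $\mathcal P$ of dynamics, $K$ observed population flows suffice for exploitability $O(H\sqrt{\log(2|\mathcal R||\mathcal P|)/K})$, and this rate is optimal in the worst case. The learner is offline and never sees the common noise. It needs no uniqueness, monotonicity or coverage assumption, and the result extends to infinite classes. The learned policy uses a public coin, and we prove that this is necessary. Even with known dynamics and two candidate rewards, learning a population-aware policy without a coin takes $2^{\Omega(H)}$ demonstrations. So does making the adversarial divergence small.

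## 1. Introduction

Mean Field Games (Lasry and Lions, 2007; Huang et al., 2006) describe a continuum of agents who interact through their distribution. When a **common noise** acts on all agents at once, this distribution is a random process, and equilibrium behavior must react to it (Carmona et al., 2016).

Lambrecht and Laurière (2026a) introduced **Imitation Learning (IL)** in this setting. An observer who does not know the reward watches an expert population, and must produce a policy that is again nearly an equilibrium. They bound the exploitability of a population-aware policy by two proxies. Their Behavioral Cloning (BC) bound carries the factor $(1+L_P+L_E)^H$, where $L_P$ and $L_E$ are the Lipschitz constants of the dynamics and of the expert. Their Adversarial (ADV) bound is polynomial in $H$, but it requires the learner's population to follow the expert's under the same shocks. How many populations must be observed was left open.

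The answer depends on whether the agents share a source of randomness. Without one, the number is exponential in $H$. With one, it is independent of $H$ for any fixed exploitability per step and any fixed finite class of games.

**Related Work:** Ramponi et al. (2023) proved proxy bounds for deterministic MFGs, and Zhao et al. (2024) did so for correlated equilibria. Liao et al. (2026) give rates for estimating linear rewards in entropy-regularized MFGs without common noise. Lambrecht and Laurière (2026b) infer parameters from population flows with hidden common noise, which is our main data model. They study identifiability and Bayesian estimation, assuming a unique equilibrium law. In finite-player games, offline imitation of equilibria fails without coverage conditions (Freihaut et al., 2025; Bergerault et al., 2026). Equilibria that use extra public randomness are the discrete analogue of the weak solutions of Carmona et al. (2016).

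We borrow several tools. Learning a distribution that dominates the target on many convex functionals originates in hypothesis selection (Bousquet et al., 2019, 2021). Our multiplicative weights step adapts the "ideal algorithm" of Kale et al. (2026); see also Aamand et al. (2026) and, for linear functionals, Syed and Schapire (2007). Block et al. (2023) use added noise to turn metric closeness into closeness in total variation. Simchowitz et al. (2025) obtain exponential lower bounds in continuous control by amplifying small unlearnable perturbations.

**Challenges:** First, exploitability depends on what a deviating agent can **predict**, and a tiny fluctuation of the population may announce a large later event. Second, the expert cannot be learned to the precision that would control such fluctuations. Third, equilibria are **not unique**, so a candidate reward does not determine a likelihood.

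**Contributions:**

1. **Optimal Sample Complexity.** We give an offline learner that is nearly as unexploitable as the expert under every candidate reward simultaneously, together with a matching lower bound.
2. **Necessity of a Public Coin.** We separate population-aware policies exponentially from publicly randomized ones, although the expert itself uses no coin.
3. **Finitely Many Observed Agents.** For population-independent dynamics, polynomially many sampled agents suffice if the shocks are recorded. Exponentially many can be necessary if they are not.

Sec. 2 sets up the problem and Sec. 3 states the results. Sec. 4 describes the algorithm and the hard environments, and Sec. 5 concludes. All proofs are in Appendix A.

## 2. Problem Setting

### 2.1. Mean Field Dynamics and Nash Equilibria

**Notation.** $\Delta_{\mathcal X}$ is the set of probability vectors on $\mathcal X$, and $\|\cdot\|$ is the $\ell_1$ norm. Time runs over $n=0,\dots,H-1$.

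**Main components.** The state space $\mathcal X$ and the action space $\mathcal A$ are finite, and $S=|\mathcal X||\mathcal A|$. The initial distribution is $\rho_0$. The **shocks** $\varepsilon_1,\dots,\varepsilon_{H-1}$ are i.i.d. with law $\nu^0$ on a Polish space $\mathcal E^0$. The transition kernel is $P(x,a,\rho,e)\in\Delta_{\mathcal X}$ and the reward is $r(x,a,\rho)$.

The **public coin** is a sequence $Z_n=(U_n,U_n')$ of independent uniform variables on $[0,1)^2$. It is independent of the shocks and enters neither $P$ nor $r$. Let $\mathcal F_n=\sigma(\varepsilon_{1:n},Z_{0:n})$.

A **plan** is an $\mathcal F$-adapted sequence $\kappa$ of decision rules $\kappa_n:\mathcal X\to\Delta_{\mathcal A}$. We consider three kinds of policy, each of which induces a plan:

- **Markov:** $\kappa_n$ is a function of the current mean field $\rho_n$.
- **Population-aware:** $\kappa_n$ is a function of $\rho_{0:n}$.
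- **Coordinated:** $\kappa_n$ is a function of $(\rho_{0:n},Z_{0:n})$.

The policies of Lambrecht and Laurière (2026a) are Markov.

**Distribution evolution.** A population following $\kappa$ evolves by
$$
\mu_n=\rho_n\otimes\kappa_n,\qquad \rho_{n+1}=\sum_{x,a}\mu_n(x,a)P(x,a,\rho_n,\varepsilon_{n+1}).
$$
A single agent following the plan $\beta$ in this population has $\rho_0^\beta=\rho_0$ and
$$
\mu^\beta_n=\rho^\beta_n\otimes\beta_n,\qquad \rho^\beta_{n+1}=\sum_{x,a}\mu^\beta_n(x,a)P(x,a,\rho_n,\varepsilon_{n+1}).
$$

**Best response and Nash equilibrium.** Let $V_r(\beta,\kappa)=\mathbb E\sum_{n,x,a}\mu_n^\beta(x,a)r(x,a,\rho_n)$.

**Definition 2.1.** The value, the best response value and the **exploitability** of $\kappa$ are
$$
V_r(\kappa)=V_r(\kappa,\kappa),\qquad W_r(\kappa)=\sup_\beta V_r(\beta,\kappa),\qquad \mathcal E_r(\kappa)=W_r(\kappa)-V_r(\kappa).
$$
The plan $\kappa$ is a Nash equilibrium if $\mathcal E_r(\kappa)=0$.

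The supremum is over all plans, so a deviating agent sees both the shocks and the coin. Against a Markov policy, a measurable Markov deviation is optimal (Lemma A.1). The definition therefore agrees with the usual one.

### 2.2. Imitation in Unknown Environments

The learner knows $\rho_0$, $\nu^0$, a class $\mathcal R$ of rewards, and a class $\mathcal P$ containing the true kernel $P$. An unknown noise law can be absorbed into $P$ by taking $\nu^0$ uniform on $[0,1]$.

The learner receives $K$ independent demonstrations of a Markov expert $\pi^E$. It may randomize, but it observes no rewards and cannot interact with the game. There are two kinds of data:

- A **flow demonstration** is a realization of $(\mu_0^E,\dots,\mu^E_{H-1})$.
- A **sampled demonstration** consists of the state-action trajectories of $N$ agents, independent given the shocks.

The shocks are hidden unless stated otherwise. We ask:

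- **(Q1)** *How many demonstrations are needed to recover an approximate equilibrium?*
- **(Q2)** *Which policies and which observations does this require?*

**Assumption 2.2.** All $r\in\mathcal R$ satisfy $|r|\le1$. For a known $L\ge1$, every $r\in\mathcal R$, every kernel in $\mathcal P$, and the expert are $L$-Lipschitz in $\rho$, uniformly in their other arguments.

Let $\mathcal N(\mathcal R,\alpha)$ be the smallest size of an $\alpha$-net contained in $\mathcal R$, for the supremum norm. Define $\mathcal N(\mathcal P,\gamma)$ likewise for the distance
$$
d(P,P')=\int\sup_{x,a,\rho}\|P(x,a,\rho,e)-P'(x,a,\rho,e)\|\,\nu^0(de).
$$

## 3. Imitation Learning Results

We begin with (Q1).

**Theorem 3.1.** Suppose Assumption 2.2 holds. Let $K\ge2$, $\delta\in(0,1/2]$ and $\alpha\ge0$. Put $\theta=1/\lceil100KH^2LS/\delta\rceil$ and $\gamma=\theta^{3H+2}$. From $K$ flow demonstrations, one can learn a coordinated policy $\pi^A$ such that, with probability at least $1-\delta$, for all $r\in\mathcal R$,
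$$
\max\Big\{\mathcal E_r(\pi^A)-\mathcal E_r(\pi^E),\ |V_r(\pi^A)-V_r(\pi^E)|\Big\}
\le 4\alpha H+33H\sqrt{\frac{\log\big(12\,\mathcal N(\mathcal R,\alpha)\,\mathcal N(\mathcal P,\gamma)/\delta\big)}{K}} .
$$

**Corollary 3.2.** Suppose moreover that $\pi^E$ is a Nash equilibrium for some $r\in\mathcal R$. Each of the following holds with probability at least $1-\delta$.

1. If both classes are finite, then $\mathcal E_r(\pi^A)\le33H\sqrt{\log(12|\mathcal R||\mathcal P|/\delta)/K}$.
2. If both classes are $L$-Lipschitz images of $([0,1]^D,\ell_\infty)$, then $\mathcal E_r(\pi^A)=O\big(H\sqrt{DH\log(1/\theta)/K}\big)$.
3. If $P$ is known, $|\mathcal X|\ge2$, and $\mathcal R$ contains every reward allowed by Assumption 2.2, then
$$\mathcal E_r(\pi^A)\le C_{S,L}\,H\big(K^{-1/(|\mathcal X|+1)}+\sqrt{\log(1/\delta)/K}\big).$$

The rate in the first part is optimal, already for known dynamics.

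**Theorem 3.3.** Let $H\ge16$ and $1\le m\le K\le2^{H/4-3}$. There are a known kernel independent of $\rho$ and a class of $2^m$ rewards with the following property. Consider any learner that receives $K$ flow demonstrations with their shocks and outputs a plan $\pi^A$. Then some $r$ in the class and some Nash expert for $r$, satisfying Assumption 2.2 with $L=m+4$, give
$$\mathbb E\,\mathcal E_r(\pi^A)\ge \frac{H}{512}\sqrt{m/K}.$$

Next comes (Q2). Recall the proxy $\delta^{ADV}=\max_n\mathbb E\|\mu^A_n-\mu^E_n\|$, in which both populations receive the same shocks.

**Theorem 3.4.** Let $H\ge16$ and $K\le2^{H/4-1}$. There are a known kernel independent of $\rho$, with $52$ states and $11$ actions, and two rewards with the following property. Consider any learner that receives $K$ flow demonstrations with their shocks.

1. If it outputs a population-aware policy, then $\mathbb E\,\mathcal E_r(\pi^A)\ge H/64$ for one of the two rewards $r$ and some Nash expert for $r$.
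2. Whatever plan it outputs, $\mathbb E\,\delta^{ADV}\ge1/2$ for some Nash expert.

The rewards and experts satisfy Assumption 2.2 with $L=4$.

The learner of Theorem 3.1 reads $O(H\log(1/\theta))$ digits of each mean field. The last two results concern learners that only sample agents.

**Theorem 3.5.** Suppose $P$ is known and independent of $\rho$, the rewards satisfy Assumption 2.2, and $\pi^E$ is any measurable Markov policy. Let $K,\delta,\alpha$ be as in Theorem 3.1. From $K$ sampled demonstrations with their shocks, one can learn a plan $\pi^A$ such that, with probability at least $1-\delta$, for all $r\in\mathcal R$,
$$
\mathcal E_r(\pi^A)\le\mathcal E_r(\pi^E)+4\alpha H+32H\sqrt{\frac{\log(12\,\mathcal N(\mathcal R,\alpha)/\delta)}{K}}+14LH^2\sqrt{\frac SN}.
$$

**Theorem 3.6.** Let $H\ge16$ and $NK\le2^{H/2-3}$. There are a known kernel independent of $\rho$ and two rewards with the following property. Consider any learner that receives $K$ sampled demonstrations without their shocks and outputs a plan $\pi^A$. Then $\mathbb E\,\mathcal E_r(\pi^A)\ge H/32$ for one of the rewards $r$ and some Nash expert for $r$. Assumption 2.2 holds with $L=4$.

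**Remark 3.7.** The proof of Theorem 3.4(1) applies to every plan that depends only on the shock components entering the dynamics. If the noise law may vary with time, the other components can be deleted. The theorem then covers all plans adapted to the common noise, and so separates strong from weak equilibria.

**Remark 3.8.** Lambrecht and Laurière (2026a) prove their bounds after restricting deviations to a fixed Lipschitz class. We use unrestricted deviations throughout, for the expert and for the learner. This matters in Theorem 3.4(1), where the profitable deviation is Markov but reads the mean field precisely.

**Results Interpretation and Analysis:** In the environment of Theorem 3.4, the learner cannot identify the reward and cannot make $\delta^{ADV}$ small. Nevertheless, Theorem 3.1 gives exploitability $\epsilon H$ from $O(\epsilon^{-2})$ demonstrations. Recovering an equilibrium is thus exponentially easier than either task.

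The coin is needed because the expert's response to the shocks can be too intricate to learn. The learner then does not know which future events the expert keeps unpredictable. A coordinated policy can keep all of them unpredictable, whereas the mean field alone may carry too little randomness for that.

## 4. Algorithm and Hard Environments

### 4.1. Learning Algorithm

**Rounding.** For $1/\eta\in\mathbb N$ and $v\in[0,1]^d$, let $R_\eta(v,U)=\eta\lfloor v/\eta+U\rfloor$, coordinatewise. For $U$ uniform on $[0,1)$,
$$
\|R_\eta(v,U)-v\|\le d\eta,\qquad \mathbb P\big(R_\eta(v,U)\ne R_\eta(v',U)\big)\le\|v-v'\|/\eta. \tag{1}
$$
We use the meshes $\eta_j=\theta^{2H-j}$ for $0\le j<2H$. They grow geometrically, so that each rounding hides the effect of all earlier ones.

For $c\in[0,1]^{\mathcal X\times\mathcal A}$, let $D(c)$ be the decision rule with $D(c)(a|x)\propto c(x,a)$, taken uniform on zero rows.

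**Coded policies.** At time $n$, a **coded policy** does the following:

1. It computes the observation $o_n=R_{\eta_{2n}}(\rho_n,U_n)$.
2. It uses $U_n'$ to draw a command $c_n\sim q_n(\cdot\,|\,o_{0:n},c_{0:n-1})$ from the grid of mesh $\eta_{2n+1}$ in $[0,1]^{\mathcal X\times\mathcal A}$.
3. It plays $D(c_n)$.

Such a policy is coordinated. Its **record** $\omega=(o_n,c_n)_{n<H}$ lies in a finite set $\Omega$. We identify the policy with the vector $q(\omega)=\prod_nq_n(c_n|o_{0:n},c_{0:n-1})$, and write $\mathcal Q$ for the set of these vectors.

A flow demonstration is encoded as the record
$$
\big(R_{\eta_{2n}}(\rho^E_n,U_n),\,R_{\eta_{2n+1}}(\mu^E_n,U_n')\big)_{n<H}, \tag{2}
$$
using fresh uniform variables.

**Tests.** Lemma A.3 shows that the record of $q$ has law $q(\omega)p_P(\omega)$, where $p_P$ depends only on the kernel. It also shows that each of $W_r/H$, $V_r/H$ and $-V_r/H$ has the form
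$$
F(q)=\max_{g\in G}\langle qp_P,g\rangle,\qquad G\subset[-1,1]^\Omega\text{ compact and convex}. \tag{3}
$$
We call the pair $(p_P,G)$ a **test**. This step uses the mean field structure: a deviating agent does not change the record, so its payoff can be evaluated on the expert's own records.

> **Algorithm 1: Coordinated Imitation**
>
> **Require:** records $\omega_1,\dots,\omega_K$; tests $(p_i,G_i)_{i\in I}$ with functionals $F_i$; confidence $\delta$.
>
> 1. Set $T=\lfloor K/2\rfloor$, $\ell=\log(4|I|/\delta)$ and $\lambda=\sqrt{\ell/(2T)}$.
> 2. Compute $\Lambda_i=\prod_{t\le T}p_i(\omega_t)$. Keep $I'=\{i:\Lambda_i\ge e^{-\ell}\max_j\Lambda_j\}$, and let $w_1$ be uniform on $I'$.
> 3. For $t=1,\dots,T$:
>    - Find a saddle point $(q^t,(g_i^t)_{i\in I'})$ of $\displaystyle\min_{q\in\mathcal Q}\ \max_{g_i\in G_i}\ \sum_{i\in I'}w_t(i)\langle qp_i,g_i\rangle$.
>    - Set $y_t(i)=F_i(q^t)-g_i^t(\omega_{T+t})$ and $w_{t+1}(i)\propto w_t(i)e^{\lambda y_t(i)}$.
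> 4. **Return** $\hat q=\frac1T\sum_tq^t$.

### 4.2. The Herding Environment

All three lower bounds use one construction. Let $H\ge16$ and $J=2^{\lfloor H/2\rfloor-1}$.

**Model:** A state consists of a location and two tags $i,j\in\{0,1\}$. The locations are $\mathsf s_0,\mathsf s_1,\mathsf w$, a set $\mathcal Y$ of absorbing **outcomes**, and a set $\mathcal B$ of absorbing **contracts**. The actions are $\{\text{wait}\}\cup\mathcal Y\cup\mathcal B$. Everyone starts at $(\mathsf s_0,0,0)$, and a shock is a pair $(u,v)\in[0,1]^2$ with independent components. The transitions are:

- From $\mathsf s_0$, an agent moves to $\mathsf s_1$ and draws $i\sim\mathrm{Bernoulli}(u)$.
- From $\mathsf s_1$, action $b\in\mathcal B$ leads to $b$, and any other action leads to $\mathsf w$. The agent draws $j\sim\mathrm{Bernoulli}(v)$.
- From $\mathsf w$, action $y\in\mathcal Y$ leads to $y$, and any other action stays at $\mathsf w$.

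Tags do not otherwise change. Only the component $u$ of $\varepsilon_1$ and the component $v$ of $\varepsilon_2$ matter, and from now on $u,v$ denote these. Contracts are therefore chosen after $u$ is revealed and before $v$ is. All rewards vanish outside $\mathcal B$.

Write $\rho(y)$ for the mass at location $y$, and put
$$\psi_y(\rho)=(2\rho(y)-1)_+,\qquad \Psi_y=\sum_n\psi_y(\rho_n).$$
Each $\psi_y$ is $1$-Lipschitz. Since outcomes are absorbing, at most one $\Psi_y$ is nonzero along any flow.

**Expert Policy:** Let $\mathrm{sig}(\rho)=(\rho\{i=1\},\rho\{j=1\})$, which is $1$-Lipschitz. The support $\Sigma$ of $(u,v)$ will always be finite and $1/J$-separated. For $f:\Sigma\to\mathcal Y$, the expert $\pi^f$ waits, except at $\mathsf w$. There it chooses $y$ with probability
$$
\sum_{z\in f^{-1}(y)}\Big(\frac1{2J}-\|\mathrm{sig}(\rho)-z\|\Big)_+\quad\text{at time }2,\qquad\qquad \rho(y)\quad\text{at times }n\ge3 .
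$$
The bumps are positive on disjoint sets, so $\pi^f$ is $4$-Lipschitz.

The expert thus sends mass $1/(2J)$ to $Y=f(u,v)$, and the other agents follow:
$$1-\rho_n(Y)=\big(1-\tfrac1{2J}\big)^{2^{n-3}},\qquad n\ge3.$$
In particular $\rho_n(Y)\ge3/4$ for $n\ge\lfloor H/2\rfloor+4$. Hence $\Psi_Y$ equals a constant $\Gamma$ with $H/8\le\Gamma\le H-2$. A contract is held for $H-2$ steps, and we put $\bar\Gamma=\Gamma/(H-2)$.

The expert earns $0$. It is a Nash equilibrium whenever no contract has positive expected total reward given $\mathcal F_1$.

## 5. Conclusion

An equilibrium of an MFG with common noise can be recovered from a number of flows governed by the complexity of the rewards and dynamics. The complexity of the expert's policy class does not enter. This requires public randomization during play, and it cannot in general be achieved by minimizing the ADV proxy.

The results are statistical: Algorithm 1 solves convex problems of very large dimension. The dynamics are also covered at an exponentially small scale. Theorem 3.1 therefore gives polynomial bounds for finite or parametric $\mathcal P$, but not for the class of all Lipschitz kernels.

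## Impact Statement

This work is theoretical. It shows that a population model fitted to data can be predictable in ways that the real population is not, and that strategic agents can profit from this.

## Appendix A. Useful Inequalities and Proofs

### A.1. Useful Inequalities

We start with the standard description of best responses.

**Lemma A.1.** Let $(h_n)$ be a Markov process for a filtration $\mathcal G$, such that $h_n$ determines $(\rho_n,\varepsilon_n)$. Among $\mathcal G$-adapted deviations, there is an optimal one in which $\beta_n$ is a function of $h_n$. If the population follows a Markov policy $\pi$ and each $\varepsilon_{n+1}$ is independent of $\mathcal G_n$, then a Markov deviation is optimal and its value is $W_r(\pi)$.

*Proof.* Put $v_H=0$ and
$$
v_n(x,h_n)=\max_a\Big\{r(x,a,\rho_n)+\mathbb E\Big[\sum_{x'}P(x'|x,a,\rho_n,\varepsilon_{n+1})\,v_{n+1}(x',h_{n+1})\,\Big|\,h_n\Big]\Big\}.
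$$
By backward induction, the expected remaining reward of any $\beta$ given $\mathcal G_n$ is at most $\sum_x\rho_n^\beta(x)v_n(x,h_n)$. Choosing a maximizing action gives equality. In the second case take $h_n=(\rho_n,\varepsilon_n)$. Then $v_n$ and its maximizers depend only on $(x,\rho_n)$, and not on $\mathcal G$. ∎

The next lemma compares two populations without any regularity of their policies.

**Lemma A.2.** Consider two populations on one probability space, both starting at $\rho_0$ and driven by random kernels $P_n(x,a,\rho)$ and $P'_n(x,a,\rho)$. Suppose $P_n$ is $L_P$-Lipschitz in $\rho$, and that for all $n$,
$$\mathbb E\sup_{x,a,\rho}\|P_n-P_n'\|\le\gamma,\qquad \mathbb E\|\mu_n-\mu_n'\|\le\zeta.$$
Then for every $r\in\mathcal R$, the values of the two populations differ by at most
$$2LH\zeta+H^2(L_P\zeta+\gamma).$$
The same bound holds for the payoffs of any deviation $\beta$ used in both.

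*Proof.* The values differ by at most $H(1+L)\zeta$. For a deviation, Markov kernels are $\ell_1$ contractions, so
$$\mathbb E\|\rho^\beta_{n+1}-\rho'^\beta_{n+1}\|\le\mathbb E\|\rho^\beta_n-\rho'^\beta_n\|+L_P\zeta+\gamma.$$
Its rewards at time $n$ differ by at most $\|\rho^\beta_n-\rho'^\beta_n\|+L\|\rho_n-\rho_n'\|$. Sum over $n$. ∎

We now establish the representation (3).

**Lemma A.3.** The set $\mathcal Q$ is compact and convex. For each kernel $P$, there is $p_P\in[0,1]^\Omega$ such that the record of every $q\in\mathcal Q$ has law $qp_P$. For each $r$, the functions $W_r/H$ and $\pm V_r/H$ on $\mathcal Q$ have the form (3).

*Proof.* The set $\mathcal Q$ is a continuous image of a product of simplices, hence compact. Convexity is the sequence form argument (von Stengel, 1996). Given a convex combination of policies, let $\bar q(\omega_{0:n})$ be the same combination of their partial products. The kernels $\bar q(\omega_{0:n})/\bar q(\omega_{0:n-1})$ realize it, with an arbitrary choice when the denominator vanishes.

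Let $\xi=(\varepsilon_{1:H-1},U_{0:H-1})$. For a fixed command sequence $c$, let $o(c,\xi)$ be the observations produced by playing $D(c_0),D(c_1),\dots$. Since $o_n(c,\xi)$ depends on $c$ only through $c_{0:n-1}$, the policy $q$ satisfies
$$
\mathbb P(\text{commands}=c\mid\xi)=q\big(o(c,\xi),c\big). \tag{4}
$$
The record therefore has law $qp_P$, where $p_P(o,c)=\mathbb P(o(c,\xi)=o)$.

By Lemma A.1, it suffices to consider deviations in which $\beta_n$ is a function of $(\varepsilon_{1:n},U_{0:n},c_{0:n})$. This set of functions does not depend on $q$. The total reward of such a deviation is a function $X_\beta(c,\xi)\in[-H,H]$, which does not depend on $q$ either. Put
$$g_\beta(o,c)=\frac1H\,\mathbb E\big[X_\beta(c,\xi)\,\big|\,o(c,\xi)=o\big],$$
with value $0$ when $p_P(o,c)=0$. By (4), $V_r(\beta,q)=H\langle qp_P,g_\beta\rangle$. Taking $G$ to be the closed convex hull of the $g_\beta$ represents $W_r/H$.

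The population's own total reward is also a function of $(c,\xi)$. The same computation represents $\pm V_r/H$ with singletons $G$. ∎

In particular, $V_r(q)$ and $W_r(q)$ do not depend on how $U_n'$ is used to draw $c_n$.

We also need a property of $D$. If $\bar c$ is the state marginal of $c$, then $c=\bar c\otimes D(c)$, so $\|\rho\otimes D(c)-c\|=\|\rho-\bar c\|$. Hence, for any $\mu'$ with state marginal $\rho'$,
$$
\|\rho\otimes D(c)-\mu'\|\le\|\rho-\rho'\|+2\|c-\mu'\|. \tag{5}
$$

The next two lemmas use $\theta$ and $\gamma$ from Theorem 3.1. The first shows that the encoded demonstrations are almost the records of a coded policy.

**Lemma A.4.** There is $q^*\in\mathcal Q$ whose flow under $P$, driven by the same shocks as the expert, satisfies $\|\mu_n-\mu_n^E\|\le5S\theta$ for all $n$. Its record differs from (2), computed with the same coin, with probability at most $16HLS\theta$.

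*Proof.* Given $o_n$, let $\tilde\rho_n$ be a nearest point of $\Delta_{\mathcal X}$. The policy $q^*$ sets
$$\tilde\mu_n=\tilde\rho_n\otimes\pi_n^E(\cdot,\tilde\rho_n),\qquad c_n=R_{\eta_{2n+1}}(\tilde\mu_n,U_n').$$
We prove by induction that
$$
\|\rho_n-\rho_n^E\|\le10LS\theta\,\eta_{2n}\le\eta_{2n}. \tag{6}
$$
This is clear for $n=0$. Assume it at time $n$. By (1), $\|\tilde\rho_n-\rho_n\|\le2S\eta_{2n}$, so $\|\tilde\rho_n-\rho_n^E\|\le3S\eta_{2n}$. Since the expert is $L$-Lipschitz,
$$
\|\tilde\mu_n-\mu_n^E\|\le6LS\eta_{2n}=6LS\theta\,\eta_{2n+1}\le\eta_{2n+1}. \tag{7}
$$
Thus $\|c_n-\mu_n^E\|\le2S\eta_{2n+1}$, and (5) gives $\|\mu_n-\mu_n^E\|\le5S\eta_{2n+1}\le5S\theta$. Finally,
$$\|\rho_{n+1}-\rho^E_{n+1}\|\le(1+L)\|\mu_n-\mu^E_n\|\le10LS\eta_{2n+1},$$
which is (6) at time $n+1$.

The variable $U_n$ is independent of $(\rho_n,\rho_n^E)$, and $U_n'$ is independent of $(\tilde\mu_n,\mu_n^E)$. By (1), (6) and (7), the records differ at time $n$ with probability at most $16LS\theta$. ∎

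**Lemma A.5.** Let $P,P'\in\mathcal P$ satisfy $d(P,P')\le\gamma$. Run any $q\in\mathcal Q$ under both kernels, with the same shocks and coin. The records differ with probability at most $\theta$, and $\mathbb E\|\mu_n-\mu_n'\|\le3\theta$.

*Proof.* Let $A_n$ be the event that the records agree before time $n$, and let $a_n=\mathbb E[\|\rho_n-\rho_n'\|\mathbf 1_{A_n}]$. On $A_{n+1}$, both populations use the same decision rule at time $n$. Hence $a_{n+1}\le(1+L)a_n+\gamma$, which gives $a_n\le(2L)^H\gamma\le\theta^2\eta_0$.

A first disagreement must occur in an observation. By (1), $\mathbb P(A_n\setminus A_{n+1})\le a_n/\eta_0\le\theta^2$. So the records differ with probability at most $H\theta^2\le\theta$, and $\mathbb E\|\mu_n-\mu_n'\|\le a_n+2\theta\le3\theta$. ∎

The last lemma analyzes Algorithm 1. The unknown policy cancels from likelihood ratios, so the dynamics can be screened without estimating the expert.

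**Lemma A.6.** Let $K\ge2$. Suppose the records are i.i.d. with law $q^*p^*$, where $q^*\in\mathcal Q$ and $p^*\in\{p_i\}_{i\in I}$. With probability at least $1-3\delta/4$,
$$F_i(\hat q)\le F_i(q^*)+16\sqrt{\ell/K}\qquad\text{for every }i\text{ with }p_i=p^*.$$

*Proof.* **Screening.** Let $\Lambda^*$ be the likelihood of $p^*$. We have $\mathbb E[\Lambda_i/\Lambda^*]\le1$. By Markov's inequality and a union bound, every $i$ with $p_i=p^*$ belongs to $I'$, except with probability $|I|e^{-\ell}=\delta/4$.

Let $\tau_i=\mathrm{TV}(q^*p_i,q^*p^*)$. The Hellinger affinity of these two laws is at most $\sqrt{1-\tau_i^2}$, so
$$\mathbb E\sqrt{\Lambda_i/\Lambda^*}=\Big(\sum_\omega q^*\sqrt{p_ip^*}\Big)^T\le e^{-T\tau_i^2/2}.$$
Membership in $I'$ implies $\Lambda_i\ge e^{-\ell}\Lambda^*$, and hence $\mathbb P(i\in I')\le e^{\ell/2-T\tau_i^2/2}$. Except with probability $\delta/4$, every $i\in I'$ therefore has $\tau_i\le\tau:=\sqrt{3\ell/T}$. Fix first $T$ records for which both conclusions hold.

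**One round.** The objective is bilinear on compact convex subsets of Euclidean spaces, so a saddle point exists. All weights are positive, so $\langle q^tp_i,g_i^t\rangle=F_i(q^t)$ for every $i\in I'$. Comparing $q^t$ with $q^*$ gives
$$
\sum_iw_t(i)F_i(q^t)\le\sum_iw_t(i)\langle q^*p_i,g_i^t\rangle\le\sum_iw_t(i)\langle q^*p^*,g_i^t\rangle+2\tau .
$$
Let $\mathbb E_t$ denote expectation over $\omega_{T+t}$ given the past. The last display says that $\mathbb E_t\langle w_t,y_t\rangle\le2\tau$.

If $p_i=p^*$, then $\langle q^*p^*,g_i^t\rangle\le F_i(q^*)$. For such $i$, the quantity $d_t(i)=y_t(i)-\langle w_t,y_t\rangle$ satisfies
$$
\mathbb E_t\,d_t(i)\ge F_i(q^t)-F_i(q^*)-2\tau. \tag{8}
$$

**Summation.** Since $|y_t(i)|\le2$, Hoeffding's lemma gives
$$\log w_{t+1}(i)-\log w_t(i)\ge\lambda d_t(i)-2\lambda^2.$$
Summing over $t$ yields $\sum_td_t(i)\le\ell/\lambda+2\lambda T=2\sqrt{2\ell T}$.

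Given the past, $d_t(i)$ ranges over an interval of length $4$. By the Azuma–Hoeffding inequality, $\sum_t(\mathbb E_td_t(i)-d_t(i))\le2\sqrt{2\ell T}$ for all $i\in I'$, except with probability $\delta/4$. Combining this with (8), the convexity of $F_i$, and $T\ge K/3$, we obtain
$$F_i(\hat q)-F_i(q^*)\le(2\sqrt3+4\sqrt2)\sqrt{\ell/T}\le16\sqrt{\ell/K}.\qquad∎$$

### A.2. Proofs of the Theorems

**Proof of Theorem 3.1.** Take smallest nets $\mathcal R'$ and $\mathcal P'$ at scales $\alpha$ and $\gamma$. If either is infinite, there is nothing to prove. Run Algorithm 1 on the records (2), with the three tests of Lemma A.3 for each pair in $\mathcal R'\times\mathcal P'$. Then $\ell=\log(12|\mathcal R'||\mathcal P'|/\delta)$. Let $\pi^A=\hat q$.

Choose $P'\in\mathcal P'$ with $d(P,P')\le\gamma$. By Lemmas A.4 and A.5, the encoded data can be coupled with an i.i.d. sample from $q^*p_{P'}$. The two differ with probability at most $17KHLS\theta\le\delta/4$.

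By Lemma A.6, with probability at least $1-\delta$, the following hold under the kernel $P'$ for all $r\in\mathcal R'$:
$$
W_r(\hat q)\le W_r(q^*)+16H\sqrt{\ell/K},\qquad |V_r(\hat q)-V_r(q^*)|\le16H\sqrt{\ell/K}.
$$
Three replacements turn this into the claim.

- Replacing $P'$ by $P$ changes $V_r(q)$ and $W_r(q)$ by at most $10LH^2\theta$. This follows from Lemmas A.2 and A.5 and holds for every $q\in\mathcal Q$, including $\hat q$.
- Replacing $q^*$ by $\pi^E$ changes $V_r$ and $W_r$ by at most $15LSH^2\theta$, by Lemmas A.2 and A.4.
- Replacing a reward by one within distance $\alpha$ changes each value by at most $\alpha H$.

The total cost in exploitability is at most $70LSH^2\theta+4\alpha H\le H\sqrt{\ell/K}+4\alpha H$. The cost in value is half of this. ∎

**Proof of Corollary 3.2.** For the first part, take $\alpha=0$. For the second, take $\alpha=1/K$ and use grids in the parameter cube. For the third, the entropy bound for bounded Lipschitz functions on a convex body of dimension $|\mathcal X|-1$ gives $\log\mathcal N(\mathcal R,\alpha)\le C_{S,L}\,\alpha^{-(|\mathcal X|-1)}$ for $\alpha\le1$ (Kolmogorov and Tikhomirov, 1959). Take $\alpha=K^{-1/(|\mathcal X|+1)}$. ∎

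The lower bounds use Le Cam's two-point inequality. Suppose two nonnegative losses satisfy $e_1+e_2\ge c$ for every possible output, and the data have laws $\mathbb P_1$ and $\mathbb P_2$. Then
$$
\mathbb E_1e_1+\mathbb E_2e_2\ge c\,\big(1-\mathrm{TV}(\mathbb P_1,\mathbb P_2)\big). \tag{9}
$$
In the herding environment, a flow demonstration is a function of the shocks and $Y$, and this function does not depend on $f$. We may therefore regard the shocks and $Y$ as the data.

**Proof of Theorem 3.3.** Let $\mathcal Y$ and $\mathcal B$ be disjoint copies of $\{\pm1\}$. Put $\psi=\psi_{+1}-\psi_{-1}$ and $\Psi=\Psi_{+1}-\Psi_{-1}$. Let $u$ be uniform on $\mathcal U=\{1/m,\dots,1\}$ and $v$ uniform on $\{1/J,\dots,1\}$. Let $\epsilon$ be the power of two with $\frac18\sqrt{m/K}<\epsilon\le\frac14\sqrt{m/K}$. We have $J\ge16K^2$, so $J\epsilon/2$ is an integer.

Extend each $\sigma\in\{\pm1\}^{\mathcal U}$ to a $2m$-Lipschitz map $[0,1]\to[-1,1]$. The reward at contract $b$ is
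$$r_\sigma=\frac b2\big(\epsilon\bar\Gamma\,\sigma(\rho\{i=1\})-\psi(\rho)\big).$$
Its total is $\frac b2(\epsilon\Gamma\sigma(u)-\Psi)$. If $f(u,\cdot)$ has mean $\epsilon\sigma(u)$ for every $u$, both contracts have conditional mean zero under $\pi^f$. So $\pi^f$ is a Nash equilibrium.

*No plan suits both signs.* Fix a plan and let $z=\mathbb E[\Psi\mid\mathcal F_1]$. Let $\Delta$ be the mass entering contract $+1$ minus the mass entering contract $-1$. It is $\mathcal F_1$-measurable. Then $\mathcal E_{r_\sigma}=\frac1m\sum_ue_u(\sigma(u))$, where
$$
e_u(s)=\tfrac12\,\mathbb E\big[\,|\epsilon\Gamma s-z|-\Delta(\epsilon\Gamma s-z)\,\big|\,u\big]\ge0 .
$$
If $|\Delta|>1/2$, no outcome can reach a majority, so $z=0$. Thus $|\Delta z|\le|z|/2$ in all cases, and
$$e_u(1)+e_u(-1)=\mathbb E\big[\max(\epsilon\Gamma,|z|)+\Delta z\,\big|\,u\big]\ge\epsilon\Gamma/2 .$$

*The signs cannot be learned.* Draw $\sigma$ uniformly, and independent uniform permutations $\phi_u$ of $\{1/J,\dots,1\}$. Set $f(u,v)=1$ exactly when $\phi_u(v)\le(1+\epsilon\sigma(u))/2$.

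Consider the ideal experiment in which the $K$ values $\phi_{u_t}(v_t)$ are replaced by independent uniform ones. It can be coupled to agree with the real experiment unless there is a collision among the $v_t$ or among the replacements. The two experiments are therefore within $K^2/J\le1/16$ in total variation.

In the ideal experiment, flipping one sign $\sigma(u)$ gives Kullback–Leibler divergence
$$\frac Km\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3K\epsilon^2}m\le\frac3{16}.$$
By Pinsker's inequality, the real data laws given $\sigma(u)=\pm1$ are within $\sqrt{3/32}+1/8<1/2$. Applying (9) to each $u$ yields $\mathbb E\,\mathcal E_{r_\sigma}\ge\epsilon\Gamma/8\ge\frac H{512}\sqrt{m/K}$. Some pair $(\sigma,f)$ attains this average. ∎

**Proof of Theorem 3.4.** Let $\mathcal Y=\{0,1\}^2$, with addition $\oplus$ modulo two and unit vectors $\mathbf e_1,\mathbf e_2$. Let $\mathcal B$ consist of the six two-element subsets of $\mathcal Y$. Let $u$ be uniform on $\{1/J,\dots,1\}$ and $v$ uniform on $\{0,1\}$.

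For each $b=\{y,y'\}$, fix $\iota(b)\in\{1,2\}$ with $\mathbf e_{\iota(b)}\ne y\oplus y'$. For $\sigma\in\{1,2\}$, the reward at $b$ is
$$
r_\sigma=\begin{cases}\bar\Gamma/2-\sum_{y\in b}\psi_y(\rho)&\text{if }\iota(b)=\sigma,\\ -\bar\Gamma/2&\text{otherwise.}\end{cases}
$$
For any map $u\mapsto s(u)\in\mathcal Y$, let $f_{\sigma,s}(u,v)=s(u)\oplus v\mathbf e_\sigma$. If $\iota(b)=\sigma$, then $b$ contains exactly one of $s(u)$ and $s(u)\oplus\mathbf e_\sigma$. Under the expert $\pi^{f_{\sigma,s}}$, this contract has conditional mean $\Gamma/2-\Gamma/2=0$. All other contracts have negative reward. So this expert is a Nash equilibrium for $r_\sigma$.

*No population-aware policy suits both rewards.* The flow of such a policy is a function of $(u,v)$. Given $u$, at most two outcomes $y$ can have $\Psi_y>0$, one for each value of $v$. Some contract $b(u)$ avoids both.

Under $r_\sigma$, consider the deviation that takes $b(u)$ if $\iota(b(u))=\sigma$ and waits otherwise. It earns $\frac\Gamma2\mathbb P(\iota(b(u))=\sigma)$. Hence $W_{r_1}+W_{r_2}\ge\Gamma/2$. Since $r_1+r_2\le0$ pointwise, we also have $V_{r_1}+V_{r_2}\le0$. Therefore
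$$\mathcal E_{r_1}+\mathcal E_{r_2}\ge\Gamma/2\ge H/16 .$$

*The reward cannot be learned.* Draw the values $s(u)$ independently and uniformly. If $u_1,\dots,u_K$ are distinct, the observed outcomes are i.i.d. uniform given the shocks, for either $\sigma$. The two data laws are thus within $K^2/(2J)\le1/2$. By (9), one of the two expected exploitabilities is at least $H/64$. Fixing a suitable $s$ proves the first part.

For the second part, take $\sigma=1$ and the same prior on $s$. With probability at least $1-K/J\ge1/2$, a fresh $u$ does not occur in the data. On this event, $Y$ is uniform and independent of the learner's flow, so $\rho^A_{H-1}(Y)$ has conditional mean at most $1/4$. Moreover,
$$\|\mu^A_{H-1}-\mu^E_{H-1}\|\ge2\big(\tfrac34-\rho^A_{H-1}(Y)\big).$$
Hence $\mathbb E\,\delta^{ADV}\ge1/2$ on average over $s$, and so for some $s$. ∎

**Proof of Theorem 3.5.** Let $\zeta_0=\sqrt{S/N}$. Partition $\mathcal E^0$ into finitely many measurable cells, such that $\max_{x,a}\|P(x,a,e)-P(x,a,e')\|\le\zeta_0$ within each cell.

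Redefine coded policies as follows. The observation $o_n$ is the cell of $\varepsilon_n$, with $o_0$ constant. The commands range over empirical distributions of $N$ state-action pairs. Lemma A.3 holds with the same proof and with $p(\omega)=\prod_{n\ge1}\nu^0(o_n)$.

Encode a demonstration with shocks $\varepsilon'$ by the cells of its shocks and its empirical state-action distributions $c_n$. Let $q^*_n$ be the conditional law of $c_n$ given $(o_{0:n},c_{0:n-1})$. Each shock is independent of the past, so the record has law exactly $q^*p$. Lemma A.6, applied to an $\alpha$-net of $\mathcal R$, gives with probability at least $1-\delta$, for all $r\in\mathcal R$,
$$\mathcal E_r(\hat q)\le\mathcal E_r(q^*)+4\alpha H+32H\sqrt{\ell/K}.$$

It remains to compare $q^*$ with the expert. On the probability space of one demonstration, draw $\varepsilon_n\sim\nu^0(\cdot\mid o_n)$ using fresh randomness. Let $\mathcal G_n=\sigma(\varepsilon_{1:n},\varepsilon'_{1:n},c_{0:n})$.

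The pair $(\varepsilon_{n+1},\varepsilon'_{n+1})$ is independent of $\mathcal G_n$, and both of its marginals are $\nu^0$. Given $(\varepsilon_{1:n},c_{0:n-1})$, the command $c_n$ has law $q_n^*$. So the population that plays $D(c_n)$ under the shocks $\varepsilon$ is a realization of $q^*$.

By the Cauchy–Schwarz inequality, $\mathbb E\|c_n-\mu_n^E\|\le\zeta_0$. By (5), and because $P$ does not depend on $\rho$,
$$
\mathbb E\|\mu_n-\mu_n^E\|\le\mathbb E\|\rho_n-\rho_n^E\|+2\zeta_0,\qquad
\mathbb E\|\rho_{n+1}-\rho^E_{n+1}\|\le\mathbb E\|\mu_n-\mu_n^E\|+\zeta_0 .
$$
Thus Lemma A.2 applies with $\zeta=3H\zeta_0$, $\gamma=\zeta_0$ and $L_P=0$. Its error is at most $7LH^2\zeta_0$.

By Lemma A.1, some best response to $q^*$ is a function of $(\varepsilon_{1:n},c_{0:n})$. It is $\mathcal G$-adapted, so by the same lemma it earns at most $W_r(\pi^E)$ in the expert's population. Hence $\mathcal E_r(q^*)\le\mathcal E_r(\pi^E)+14LH^2\zeta_0$. ∎

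**Proof of Theorem 3.6.** Take $\mathcal Y,\mathcal B,\psi,\Psi$ as in the proof of Theorem 3.3. Let $u=0$ and let $v$ be uniform on $\{0,1/J\}$. Put $\chi=1$ if $v>0$ and $\chi=-1$ otherwise. We change one transition: an agent entering a contract receives the tag $j=\mathbf 1_{\{v>0\}}$.

For $\sigma\in\{\pm1\}$, the reward $r_\sigma$ equals $\frac12\big(\bar\Gamma-\sigma(2j-1)\psi(\rho)\big)$ at contract $\sigma$, and $-1$ at the other contract. The total reward of contract $\sigma$ is $\frac12(\Gamma-\sigma\chi\Psi)$. It vanishes under the expert with $Y=\sigma\chi$, which is therefore a Nash equilibrium.

For any plan, the totals for $\sigma=1$ and $\sigma=-1$ sum to $\Gamma$. Also $r_{+1}+r_{-1}\le0$ pointwise. Hence $\mathcal E_{r_{+1}}+\mathcal E_{r_{-1}}\ge\Gamma$.

Under both experts, $Y$ is uniform. Given $Y$, the locations and actions of the sampled agents have the same law. Couple these to be equal. The data then agree unless some sampled agent has $j=1$. In each demonstration, exactly one of the two experts has $v>0$, so this event has probability at most $NK/J\le1/2$. By (9), one of the two expected exploitabilities is at least $\Gamma/4\ge H/32$. ∎
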